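# LARGE GROUPS OF DIVERGING COMPONENTS IN THE CANDECOMP/PARAFAC MODEL FOR GAUSSIAN $I\times J\times 2$ ARRAYS WITH A DOMINANT SLICE

Claude

*Autonomous unpublished manuscript*

**Abstract.** The method of Stegeman and De Lathauwer replaces a Candecomp/Parafac (CP) approximation of a real $I\times J\times2$ array by the best-fitting generalized Schur decomposition (GSD). This solution splits into nondiverging CP components and one Jordan block per group of diverging components. We prove a lower bound on the sizes of these blocks and on the share of the components they contain. We fit $n$ components to the $n\times n\times 2$ array with slices $\omega I_n+G_1$ and $sS+G_2$, where $S$ is a symmetric Gaussian matrix, $G_1,G_2$ are standard Gaussian noise, $s\ge0$ is fixed, and $\omega\ge n$. With probability tending to one, more than half of the components diverge in groups of size exceeding $n^{1/3}/(\log n)^3$. For $s=0$ the fraction is at least $2/\pi-o(1)$. The result extends to $I\times J\times2$ arrays with $I,J$ polynomial in $n$ and larger $\omega$, and to the nearest matrix with real eigenvalues. Arrays with independent, identically distributed entries are not covered.

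**Key words.** canonical decomposition, diverging components, generalized Schur decomposition, Jordan form, random matrices

**AMS subject classifications.** 15A18, 15A22, 15A69, 60B20, 62H25

## 1. Introduction.

The CP model approximates a real three-way array $\underline Z$, in the least squares sense, by a sum of $R$ rank-1 arrays. The infimum need not be attained [4]. In that case, some components of a minimizing sequence grow without bound and nearly cancel each other [7].

For $I\times J\times 2$ arrays and $R\le\min(I,J)$, Stegeman and De Lathauwer [15] proposed to minimize over the set $\mathcal P$ of arrays with slices

$$Y_k=Q_aR_kQ_b^T,\qquad k=1,2,\tag{1.1}$$

where $Q_a$ and $Q_b$ have $R$ orthonormal columns and $R_1,R_2$ are upper triangular. The set $\mathcal P$ is the closure of the set of arrays of rank at most $R$ [13, 15]. Hence an optimal solution $\underline X$ exists, and if it is unique, every minimizing CP sequence converges to it. The Jordan form of $R_2R_1^{-1}$ then yields the *CP+Jordan form* of $\underline X$. It consists of $p$ rank-1 terms, the nondiverging components, and $r$ larger blocks. A block of size $m$ is the limit of a group of $m$ diverging components.

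How much of a CP model is recovered in this way depends on $p$ and on the block sizes. In the 48 runs reported in [15, Table 8.1] for $I=J=R=10$, on average fewer than two components did not diverge. In 39 of these runs, the others formed only one or two groups. Noferini and Poloni [10] likewise observed eigenvalues of high multiplicity when computing nearest matrices with spectrum in a prescribed set.

The available theory concerns the existence and the form of diverging groups. De Silva and Lim [4] showed that a $2\times2\times2$ array of rank 3 has no best rank-2 approximation. Stegeman [12] related the groups to Jordan blocks. In [14] he showed, subject to a conjecture on second-order optimality conditions, that a generic $I\times I\times2$ array of rank $I+1$ has no best rank-$I$ approximation. Such results guarantee one group of at least two components. We know of no earlier lower bound for random arrays that grows with $R$, either on the number of diverging components or on the group sizes.

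We prove both kinds of bound for a CP model with orthonormal components, a dominant first slice, and Gaussian noise. More than half of the components fall in groups of size at least $R^{1/3-o(1)}$. This is a property of the unique optimal solution, so it applies to every method that computes the limit point of a minimizing CP sequence.

The proof compares two facts. First, the optimal solution is very close to the data, whose eigenvalues fill an ellipse. Since its own eigenvalues are real, its resolvent must be very large in most of that ellipse. Second, distinct real eigenvalues can be perturbed freely within $\mathcal P$. Gaussian integration by parts turns this freedom into an upper bound on the resolvent of the small groups, valid on more than half of the ellipse. That part of the ellipse must then be accounted for by large groups.

Section 2 states the model and the main theorem. Section 3 bounds the residual, and section 4 studies the dependence of the solution on the data. Section 5 contains the resolvent bound, and section 6 completes the proof. Section 7 treats $I\times J\times2$ arrays and matrices. Section 8 discusses the scope of the results.

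We write $\|\cdot\|$ for the Frobenius norm and $\|\cdot\|_2$ for the spectral norm, and we abbreviate $zI-A$ to $z-A$. An event holds *with high probability* (w.h.p.) if its probability tends to 1 as $n\to\infty$. The letters $c,C$ denote positive constants that may change between occurrences and do not depend on $n$ or $\omega$.

## 2. The GSD problem for noisy $n\times n\times2$ arrays.

Until section 7, let $I=J=R=n$. Let $G_0,G_1,G_2$ be independent $n\times n$ matrices with independent standard normal entries, and let $S=(G_0+G_0^T)/\sqrt2$. The data array has slices

$$Z_1=\omega I_n+G_1,\qquad Z_2=sS+G_2 .\tag{2.1}$$

If $S=\sum_hd_ha_ha_h^T$ is an orthonormal eigendecomposition, the noise-free array equals $\sum_ha_h\otimes a_h\otimes(\omega,sd_h)^T$. For $s>0$ this CP decomposition is almost surely essentially unique, because the $d_h$ are distinct. The relative noise level of the second slice is about $1/s$.

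Set

$$\tau=\frac{s^2}{1+s^2},\qquad \nu=\sqrt{(1+s^2)n},\qquad F=Z_2/\nu .$$

Let $\mathcal E\subset\mathbb C$ be the open ellipse centered at 0 with real semiaxis $1+\tau$ and imaginary semiaxis $1-\tau$. Let $u$ be the bounded harmonic function on $\mathcal E$ with boundary values $\operatorname{sign}(\operatorname{Im}z)$. Define

$$\mathcal L=\{z\in\mathcal E:|u(z)|>1/2\},\qquad \theta(s)=\operatorname{area}(\mathcal L)/\operatorname{area}(\mathcal E).\tag{2.2}$$

**LEMMA 2.1.** *We have $\theta(s)>1/2$ for all $s\ge0$, and $\theta(0)=2/\pi$.*

*Proof.* Since $u(\bar z)=-u(z)$, it suffices to consider the upper half of $\mathcal E$. Write it as $0<y<b(x)$, with $b$ strictly concave. The bounded function $w=y/b(x)$ has Laplacian $y(1/b)''>0$. It has the same boundary values as $u$, except at the two corners. By the maximum principle, $u>w$. Thus the open set $\{u>1/2\}$ contains $\{w\ge1/2\}$, which covers exactly half of the area. This gives $\theta(s)>1/2$.

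For $s=0$ we have $u=\frac2\pi\arg\frac{1+z}{1-z}$. Then $\{u>1/2\}$ is the lune $\{|z|<1,\ |z+i|>\sqrt2\}$, which has area 1. □

Our main result is the following.

**THEOREM 2.2.** *Fix $s\ge0$ and $\varepsilon>0$, and let $\underline Z$ be given by (2.1) with $\omega\ge n$. With high probability, the following statements hold:*

(i) *The optimal GSD solution $\underline X$ with $R=n$ is unique, $X_1$ is nonsingular, and each eigenvalue of $X_2X_1^{-1}$ has a single Jordan block.*

(ii) *The Jordan blocks of size larger than $n^{1/3}/(\log n)^3$ have total size at least $(\theta(s)-\varepsilon)n$.*

There are only $o(n)$ blocks of this size. Hence the CP+Jordan form has $p+r<n/2$ terms w.h.p.

We recall from [12, 15] why such blocks force divergence. In a CP sequence $\underline Y\to\underline X$, the components correspond to rank-1 idempotents that commute with $Y_2Y_1^{-1}$. Consider those whose eigenvalues tend to the eigenvalue of a block of size at least 2. Their sum converges to the spectral projector of the block. None of them has a bounded subsequence, because no rank-1 idempotent commutes with such a block.

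For arrays with nonsingular $Y_1$, we use the normalization

$$W(\underline Y)=\frac{\omega}{\nu}\,Y_1^{-1}Y_2,\qquad W=W(\underline X).\tag{2.3}$$

Such an array lies in $\mathcal P$ if and only if $W(\underline Y)$ has only real eigenvalues. This follows from a Schur decomposition and a QR-decomposition; see [15, Lemma 5.1]. For a real $n\times n$ matrix $D$, let $\underline V(D)$ be the array with slices $0$ and $(\nu/\omega)X_1D$. Then

$$W(\underline X+\underline V(D))=W+D.\tag{2.4}$$

The matrix $\sqrt n\,F$ is a real Gaussian elliptic matrix. Its off-diagonal entries have variance 1, and transposed pairs have correlation $\tau$. Its diagonal entries have variance $1+\tau$. Its law is invariant under orthogonal similarity. We need the following known facts.

**LEMMA 2.3.** *The following statements hold:*

(i) *W.h.p., $\|G_1\|_2\le3\sqrt n$ and $\|F\|_2\le2.9$.*

(ii) *For continuous, compactly supported $\varphi$, the mean of $\varphi$ over the eigenvalues of $F$ converges in probability to its mean over $\mathcal E$.*

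(iii) *For each $\rho>1$ there is a $C$ such that, w.h.p., $\|(z-F)^{-1}\|_2\le C$ for all $z\notin\rho\mathcal E$.*

Part (i) holds because $\|G_k\|_2/\sqrt n$ and $\|S\|_2/\sqrt n$ tend to 2 [1, Chapter 5]. Part (ii) is the elliptic law [9, Theorems 1.4 and 1.5]. Part (iii) is due to O'Rourke and Renfrew [11, Theorem 2.10].

## 3. The fit of the optimal GSD solution.

We first construct a matrix with real eigenvalues close to $F$. Note that $\|F\|^2$ is about $n$. The first step of the proof is the usual Householder reduction of a Gaussian matrix; see [5] for the symmetric case.

**LEMMA 3.1.** *W.h.p., there is a real matrix $M$ with only real eigenvalues such that $\|F-M\|^2\le C\log n$.*

*Proof.* We claim that there is an orthogonal $Q$, depending on $F$, with $Qe_1=e_1$ and

$$Q^T(\sqrt nF)Q=T_0+U.\tag{3.1}$$

Here $T_0$ is tridiagonal, with zero diagonal, subdiagonal entries $\beta_j\ge0$, and superdiagonal entries $\tau\beta_j$. The matrix $U$ is upper triangular and independent of $T_0$. Its entries are independent centered normal variables, with variance $1+\tau$ on the diagonal and $1-\tau^2$ above it.

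To prove the claim by induction, write

$$\sqrt nF=\begin{bmatrix}a&(\tau x+\sqrt{1-\tau^2}\,g)^T\\x&A\end{bmatrix},$$

where $a,x,g,A$ are independent and $x,g$ are standard normal. Choose an orthogonal $P=P(x)$ with $P^Tx=\|x\|e_1$. Then $P^TAP$ has the law of $A$ and is independent of $(a,x,g)$. Let $Q'$ be given by the induction hypothesis for $P^TAP$, and take $Q=\operatorname{diag}(1,PQ')$. The vector $(PQ')^Tg$ is standard normal and independent of $(a,x,A)$. This proves the claim.

The matrix $T_0$ has the characteristic polynomial of a symmetric tridiagonal matrix, so its eigenvalues are real. We construct an upper triangular $\hat U$ near $U$ such that $T_0+\hat U$ has the same characteristic polynomial.

For an interval $\alpha$ of indices, let $p_\alpha$ be the characteristic polynomial of the principal submatrix of $T_0+\hat U$ on $\alpha$, with $p_\emptyset=1$. Call $[j,l]$ *matched* if $p_\alpha$ equals the corresponding polynomial of $T_0$ for every $\alpha$ obtained from $[j,l]$ by deleting neither, one, or both of its endpoints. Setting the diagonal of $\hat U$ to zero matches all singletons.

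Suppose that $[j,k]$ and $[k+1,l]$ are matched. Let $D$ be the block of $\hat U$ with rows $[j,k]$ and columns $[k+1,l]$, which is still to be chosen. Let $j'\in\{j,j+1\}$ and $l'\in\{l-1,l\}$. If $[j',l']$ lies in one of the two halves, its polynomial is already correct. Otherwise,

$$p_{[j',l']}=p_{[j',k]}\,p_{[k+1,l']}-\tau\beta_k^2\,p_{[j',k-1]}\,p_{[k+2,l']}+L_{j'l'}(D),\tag{3.2}$$

where $L_{j'l'}$ is a linear map into the polynomials of degree less than $l-j$. Indeed, each term of the determinant uses equally many entries from the two off-diagonal blocks, and the only possibly nonzero entry of the lower block is $\beta_k$.

By (3.2), the interval $[j,l]$ is matched as soon as $D$ satisfies at most $4(l-j)$ homogeneous linear equations. Let $D$ be the orthogonal projection of the corresponding block of $U$ onto their solution space. The equations depend only on $T_0$ and on entries of $U$ within the two halves, so they are independent of that block. Given $T_0$ and all blocks treated earlier, the squared change is therefore $1-\tau^2$ times a chi-squared variable with at most $4(l-j)$ degrees of freedom.

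Merge intervals in this way along a balanced binary tree until $[1,n]$ is matched. Each level contributes at most $4n$ degrees of freedom. Hence $\|U-\hat U\|^2$ is stochastically dominated by twice a chi-squared variable with $n+4n\lceil\log_2n\rceil$ degrees of freedom. Take $M=Q(T_0+\hat U)Q^T/\sqrt n$. □

**PROPOSITION 3.2.** *W.h.p., every optimal GSD solution satisfies the following:*

(a) $\|X_1/\omega-I_n\|_2\le1/4$.

(b) $\|W-F\|^2\le C\log n$.

(c) *The eigenvalues of $W$ lie in $[-4,4]$.*

*Proof.* Let $M$ be as in Lemma 3.1, so that $\|M\|\le C\sqrt n$. The array with slices $Z_1$ and $(\nu/\omega)Z_1M$ lies in $\mathcal P$. Since $\omega\ge n$, optimality gives

$$\|\underline Z-\underline X\|\le\nu\|F-M\|+\frac\nu\omega\|G_1\|_2\|M\|\le C\sqrt{n\log n}.\tag{3.3}$$

This implies (a), and also $\|X_1/\omega-I_n\|\le C$. Then (b) follows from

$$W-F=(X_1/\omega)^{-1}\big[(X_2-Z_2)/\nu-(X_1/\omega-I_n)F\big].$$

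In an optimal solution (1.1), $R_2$ is the upper triangular part of $Q_a^TZ_2Q_b$. Hence $|(R_2)_{jj}|\le3\nu$. Also, $|(R_1)_{jj}|$ is at least the smallest singular value of $R_1$, which is at least $3\omega/4$ by (a). The eigenvalues of $W$ are $(\omega/\nu)(R_2)_{jj}/(R_1)_{jj}$, and (c) follows. □

## 4. Sensitivity of the optimal solution.

In the next two lemmas, $\mathcal P$ may be any nonempty closed subset of $\mathbb R^d$. We use Stein's integration by parts [16]. It was applied to least squares over convex sets by Meyer and Woodroofe [8] and over closed sets by Hansen and Sokol [6], whose general approach we follow. The function

$$\psi(z)=\max_{y\in\mathcal P}\big(z^Ty-\|y\|^2/2\big)$$

is convex, and every point of $\mathcal P$ nearest to $z$ is a subgradient at $z$. By Alexandrov's theorem [17, Theorem 14.25], for almost every $z$ there are a vector $x$ and a positive semidefinite matrix $H$ such that

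$$\psi(z+k)=\psi(z)+x^Tk+\tfrac12k^THk+o(\|k\|^2),\tag{4.1}$$

and every subgradient at $z+k$ equals $x+Hk+o(\|k\|)$. We call such a $z$ *regular*. Its nearest point is unique and equals $x$.

A linear subspace $\mathcal V$ is called *flat at $x$* if $x+v\in\mathcal P$ for all sufficiently small $v\in\mathcal V$.

**LEMMA 4.1.** *Let $z$ be regular, and let $\Pi$ be the orthogonal projector onto a subspace that is flat at $x$. Then $H-\Pi$ is positive semidefinite.*

*Proof.* Optimality gives $\Pi(z-x)=0$. For small $k$, insert $y=x+\Pi k$ in the definition of $\psi(z+k)$. This gives $\psi(z+k)\ge\psi(z)+x^Tk+\|\Pi k\|^2/2$. Compare with (4.1). □

The next lemma bounds $H$ from above along the gradient of a function that is small at the solution.

**LEMMA 4.2.** *Let $z=z_0+g$, where $z_0\in\mathcal P$ and $g$ is standard normal. Let $\chi:\mathbb R^d\to[0,1]$ be smooth, and let $h$ be real and smooth near the support of $\chi$. Suppose that $\|\nabla\chi\|$, $\|\nabla h\|$, and $\|\nabla^2h\|_2$ are at most $L$ on this support, where $L\ge1$. Then, for every $\delta>0$,*

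$$\mathbb E\big[\,\nabla h(x)^TH\,\nabla h(x)\ \mathbf 1\{\chi(x)=1,\ |h(x)|\le\delta\}\big]\le20\,d\,L^2\delta .$$

*Proof.* Let $\kappa(t)=\delta\arctan(t/\delta)$, and define the vector field $v=\chi\,\kappa(h)\nabla h$. Then $\|v\|\le2L\delta$. The Jacobian of $v$ equals $\chi\,\kappa'(h)\nabla h\nabla h^T+B$, with $\|B\|_2\le4L^2\delta$.

Convolve $\psi$ with a smooth symmetric mollifier of radius $t$. Let $x_t$ and $H_t$ be the gradient and Hessian of the result at $z$. They grow at most polynomially in $z$, and $H_t$ is positive semidefinite. By (4.1), they converge to $x$ and $H$ at regular points as $t\to0$.

The vector $z-x_t$ is an average of residuals at points within distance $t$ of $z$. Since $z_0\in\mathcal P$, its norm is at most $\|g\|+t$. Gaussian integration by parts gives

$$\mathbb E\operatorname{tr}H_t=\mathbb E\,g^Tx_t=d-\mathbb E\,g^T(z-x_t)\le2d+t\sqrt d .$$

Applied to $v(x_t)$, it gives

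$$\mathbb E\big[\chi\,\kappa'(h)\,\nabla h^TH_t\nabla h\big]=\mathbb E\,g^Tv-\mathbb E\operatorname{tr}(BH_t)\le2L\delta\sqrt d+4L^2\delta\,(2d+t\sqrt d),$$

where all functions are evaluated at $x_t$. The integrand on the left is nonnegative. Let $t\to0$, apply Fatou's lemma, and use $\kappa'\ge1/2$ on $[-\delta,\delta]$. □

We now return to the GSD problem. The following lemma allows us to count multiplicities instead of block sizes.

**LEMMA 4.3.** *For almost every $\underline Z$, if $X_1$ is nonsingular, then each eigenvalue of $W$ has a single Jordan block.*

*Proof.* Consider the arrays $\underline Y\in\mathcal P$ for which $W(\underline Y)$ is defined and has an eigenvalue with several Jordan blocks. Let $\lambda(\underline Y)$ be the smallest such eigenvalue. This set and this function are semialgebraic. Hence the set is a finite union of smooth manifolds $\mathcal M$, on each of which $\lambda$ is smooth and $\lambda-W(\underline Y)$ has constant rank [2, Chapter 9]. By constant rank, the derivatives $\dot W,\dot\lambda$ along any tangent vector of $\mathcal M$ satisfy

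$$a^T(\dot W-\dot\lambda I_n)\,b=0\tag{4.2}$$

for all left and right eigenvectors $a,b$ of $\lambda$.

Suppose that the regular $\underline Z$ with $\underline X\in\mathcal M$ form a set of positive measure. Choose a density point in this set. Every direction is a limit of secant directions of the set at that point, so the range of $H$ is tangent to $\mathcal M$. By Lemma 4.1, every subspace that is flat at $\underline X$ lies in this range.

Let $P^{-1}WP$ be a Jordan form whose first two blocks belong to $\lambda$, the first having size $j$. Put $D=Pe_je_{j+1}^TP^{-1}$. For all real $t$, the matrix $W+tD$ has the same eigenvalues as $W$. Thus $\underline V(D)$ spans a flat subspace, and $\dot W=D$ along it. But $a^T=e_j^TP^{-1}$ and $b=Pe_{j+1}$ satisfy $a^TDb=1$ and $a^Tb=0$. This contradicts (4.2). □

Part (i) of Theorem 2.2 follows from Proposition 3.2(a), Lemma 4.3, and the fact that $\underline Z$ is almost surely regular.

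## 5. A resolvent bound for the small groups.

Fix a compact set $\mathcal K\subset\mathcal L$. From now on, constants may depend on $\mathcal K$. We first choose a polynomial and a contour.

Take $\rho\in(1,2)$ so close to 1 that $|u(z/\rho)|>1/2$ on $\mathcal K$, and take $1<\rho_0<\rho_1<\rho$. On $\rho\mathcal E$, the function $u(z/\rho)$ is the imaginary part of a holomorphic function that is real on the real axis. By Runge's theorem and symmetrization, there is a polynomial $q$ with real coefficients such that $|\operatorname{Im}q|<1$ on $\rho_1\overline{\mathcal E}$ and $|\operatorname{Im}q|>1/2$ on $\mathcal K$. Let

$$\Omega=\rho_1\mathcal E\ \cup\ \{z:|\operatorname{Re}z|<5,\ |\operatorname{Im}z|<c\},\qquad\Gamma=\partial\Omega .$$

For a sufficiently small $c$, we have

$$\max_{\overline\Omega}|\operatorname{Im}q|\le1,\qquad\min_{\mathcal K}|\operatorname{Im}q|>1/2.\tag{5.1}$$

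The set $\Omega$ is star-shaped about 0, is symmetric under conjugation, and meets the real axis in $(-5,5)$.

**LEMMA 5.1.** *There is a constant $c_0>0$ such that, w.h.p., $\|(z-W)^{-1}\|_2\le n^{c_0}$ for all $z\in\Gamma$.*

*Proof.* We use Carleman's classical estimate by the regularized determinant. Let $\mathcal D$ be the complement of $\rho_0\overline{\mathcal E}\cup[-4,4]$ in the Riemann sphere. It is a domain containing $\Gamma$. On $\mathcal D$, write

$$z-W=(z-F)(I_n+B),\qquad B=(z-F)^{-1}(F-W).$$

By Lemma 2.3(iii) and Proposition 3.2, w.h.p. $I_n+B$ is nonsingular and $\|B\|^2\le C\log n$ throughout $\mathcal D$. The function

$$\xi=\operatorname{Re}\operatorname{tr}B-\log|\det(I_n+B)|$$

is then harmonic on $\mathcal D$ and vanishes at infinity.

Apply $\log\sigma\le(\sigma^2-1)/2$ to all singular values of $I_n+B$, and then to all but the smallest. This gives

$$\xi\ge-\|B\|^2/2,\qquad\log\|(I_n+B)^{-1}\|_2\le\xi+(\|B\|^2+1)/2 .$$

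By the first inequality, $\xi+C\log n$ is a positive harmonic function on $\mathcal D$. Harnack's inequality yields $\xi\le C\log n$ on $\Gamma$. The second inequality completes the proof. □

Suppose that $Q$ is real orthogonal and $Q^TWQ$ is block upper triangular. We call a diagonal block $T$ of $Q^TWQ$ a *layer* of $W$ if the eigenvalues of $T$ are distinct. They may occur again in the other diagonal blocks.

**PROPOSITION 5.2.** *W.h.p., every layer $T$ of $W$ satisfies $\|(z-T)^{-1}\|_2\le n^C$ for all $z\in\mathcal K$.*

*Proof.* Let $\mathcal O$ be the set of arrays with

$$\|Y_1/\omega-I_n\|_2\le1/4,\qquad\|Y_2\|\le\nu n,\qquad\max_{z\in\Gamma}\|(z-W(\underline Y))^{-1}\|_2\le n^{c_0}.$$

By Proposition 3.2 and Lemma 5.1, $\underline X\in\mathcal O$ w.h.p. Within distance $n^{-c_0-2}$ of $\mathcal O$, the first two derivatives of $\underline Y\mapsto W(\underline Y)$ have norm at most $Cn$. For large $n$, the resolvent on $\Gamma$ is therefore bounded by $2n^{c_0}$ in this neighborhood. Choose a smooth cutoff function $\chi$ supported in the neighborhood, with $\chi=1$ on $\mathcal O$ and $\|\nabla\chi\|\le n^C$.

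Let $f\ne0$ be an entire function that is real on the real axis. Define

$$h(\underline Y)=\frac1{2\pi i}\oint_\Gamma f(z)\operatorname{tr}(z-W(\underline Y))^{-1}dz .$$

This is the sum of $f$ over the eigenvalues of $W(\underline Y)$ in $\Omega$, and it is real. On the support of $\chi$, its first two derivatives are bounded by $n^C\max_\Gamma|f|$. On $\mathcal O\cap\mathcal P$ all eigenvalues are real, so $|h|\le n\max_{[-5,5]}|f|$ there.

Let $\Xi_f=\nabla h(\underline X)^TH\,\nabla h(\underline X)$ if $\underline X\in\mathcal O$, and $\Xi_f=0$ otherwise. The noise-free array lies in $\mathcal P$. We may thus apply Lemma 4.2, conditionally on $S$, to $h/\max_\Gamma|f|$. This gives

$$\mathbb E\,\Xi_f\le n^C\max_{[-5,5]}|f|\ \max_\Gamma|f|,\tag{5.2}$$

with $C$ independent of $f$.

Next, suppose that $\underline Z$ is regular, that $\underline X\in\mathcal O$, and that Proposition 3.2(c) holds. Let $T$ be a layer in $Q^TWQ$. Consider the arrays $\underline V(QDQ^T)$, where $D$ vanishes outside the block occupied by $T$. Small real perturbations of $T$ have real eigenvalues. By (2.4), these arrays form a subspace that is flat at $\underline X$.

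Identify $D$ with its nonzero block. The derivative of $h$ along $\underline V(QDQ^T)$ is $\operatorname{tr}(f'(T)D)$, and $\|\underline V(QDQ^T)\|\le2\nu\|D\|$. Taking $D=f'(T)^T$ and using Lemma 4.1, we obtain

$$\|f'(T)\|^2\le4\nu^2\,\Xi_f.\tag{5.3}$$

The right-hand side does not depend on the layer.

For $k\ge1$, let $f_k$ and $\tilde f_k$ be the primitives of $\cos(kq)$ and $\sin(kq)$ that vanish at 0. They are bounded by 5 on $[-5,5]$ and, by (5.1), by $Ce^k$ on $\Gamma$. By (5.2) and Markov's inequality, w.h.p.

$$\sum_{k\ge1}k^{-2}e^{-k}(\Xi_{f_k}+\Xi_{\tilde f_k})\le n^C.$$

Together with (5.3), this shows that, simultaneously for all layers and all $k\ge1$,

$$\|e^{\pm ikq(T)}\|_2\le n^Ck\,e^{k/2}.\tag{5.4}$$

Let $z\in\mathcal K$. By (5.1), one of the two functions $g=e^{\pm iq}$ satisfies $|g(z)|\ge e^{1/2+c}$. The Neumann series and (5.4) then give $\|(g(z)-g(T))^{-1}\|_2\le n^C$. Finally,

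$$(z-T)^{-1}=\phi(T)\,(g(z)-g(T))^{-1},\qquad\phi(\zeta)=\frac{g(z)-g(\zeta)}{z-\zeta}.$$

The function $\phi$ is entire and bounded on $\Gamma$, uniformly in $z\in\mathcal K$. The resolvent of $T$ is a diagonal block of the resolvent of $Q^TWQ$. Hence Cauchy's formula and Lemma 5.1 give $\|\phi(T)\|_2\le n^C$. □

**COROLLARY 5.3.** *W.h.p., for every integer $m\ge1$ there is an orthogonal $Q$ with*

$$Q^TWQ=\begin{bmatrix}W_a&*\\0&W_b\end{bmatrix},\qquad\max_{z\in\mathcal K}\|(z-W_a)^{-1}\|_2\le n^{Cm},\tag{5.5}$$

*where $W_a$ carries all eigenvalues of multiplicity at most $m$, and $W_b$ carries the others.*

*Proof.* The eigenvalues may be placed in any order in a Schur form. For $j=1,\dots,m$ in turn, list one copy of each eigenvalue whose multiplicity lies in $[j,m]$. Put the eigenvalues of multiplicity larger than $m$ last. Then $W_a$ is block upper triangular with at most $m$ layers on its diagonal. Its strictly block upper triangular part has norm at most $\|W\|\le n$. The Neumann expansion of $(z-W_a)^{-1}$ about its block diagonal has at most $m$ terms. By Proposition 5.2, each has norm at most $n^{Cm}$. □

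## 6. Counting the components in large groups.

We count eigenvalues through regularized log-determinants, as in Girko's Hermitization method; see [3]. For a complex square matrix $B$ with singular values $\sigma_j$, and for $\eta>0$, define

$$\Phi_\eta(B)=\frac12\sum_j\log(\sigma_j^2+\eta^2),\qquad N_\eta(B)=\sum_j\frac{\eta^2}{\sigma_j^2+\eta^2}.$$

Put $\Phi_0(B)=\log|\det B|$. Note that $\partial\Phi_\eta/\partial\eta=N_\eta/\eta$. The next estimate is of a standard type, and we include a proof for completeness.

**LEMMA 6.1.** *For all $z\in\mathbb C$ and $\eta>0$, both $\mathbb E\,N_\eta(z-F)$ and $\mathbb E\,(\Phi_\eta-\Phi_0)(z-F)$ are at most $C(n\eta+n^{3/4}\eta^{1/2})$.*

*Proof.* Condition on $S$. The columns of $B=z-F$ are then independent, of the form $b_j=a_j+g_j/\nu$, with $a_j$ fixed and $g_j$ real standard normal. Let $B_j$ be $B$ without column $j$. Put $K_j=\eta^2(B_jB_j^*+\eta^2I_n)^{-1}$ and $k_j=\operatorname{tr}K_j$. The matrix $B_jB_j^*$ is singular and at most $BB^*$, so $k_j\ge\max(1,N_\eta(B))$. The Schur complement formula gives

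$$N_\eta(B)=\sum_j\frac{\eta^2}{\eta^2+b_j^*K_jb_j},\qquad\text{so}\qquad N_\eta(B)^2\le\eta^2\sum_j\frac{k_j}{\eta^2+b_j^*K_jb_j}.$$

Given $B_j$, the quantity $b_j^*K_jb_j$ is a nonnegative quadratic polynomial in $g_j$, with quadratic part $g_j^T(\operatorname{Re}K_j)g_j/\nu^2$. The eigenvalues of the entrywise real part $\operatorname{Re}K_j$ lie in $[0,1]$ and sum to $k_j$. Hence, for $t>0$,

$$\mathbb E\big[e^{-tb_j^*K_jb_j}\mid B_j\big]\le\det(I_n+2t\operatorname{Re}K_j/\nu^2)^{-1/2}\le(1+2t/\nu^2)^{-k_j/2}.$$

Multiply by $k_je^{-t\eta^2}$ and integrate over $t>0$. The result is at most $2\nu^2$ if $k_j\ge4$, and at most $6\nu/\eta$ if $1\le k_j<4$. Thus

$$\mathbb E\,N_\eta(B)^2\le n\eta^2(2\nu^2+6\nu/\eta).$$

This proves the first bound. The second follows by integrating the first against $d\eta/\eta$. □

**LEMMA 6.2.** *The following statements hold:*

(i) *For $n\times n$ matrices $B,B'$, both $N_\eta(B')$ and $|\Phi_\eta(B')-\Phi_\eta(B)|$ are at most $2N_\eta(B)+2\|B'-B\|^2/\eta^2$.*

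(ii) *Let $B=\begin{bmatrix}B_1&B_3\\0&B_2\end{bmatrix}$, and let $\Lambda\ge2$ be an upper bound for $\|B_1^{-1}\|_2$, $\|B_3\|_2$, and $1/\eta$. Then*

$$0\le\Phi_\eta(B)-\Phi_0(B_1)-\Phi_\eta(B_2)\le C\,N_\eta(B)\log\Lambda .$$

*Proof.* The function $\sigma\mapsto\eta/\sqrt{\sigma^2+\eta^2}$ has Lipschitz constant at most $1/\eta$. By Mirsky's inequality for singular values, so does $\sqrt{N_\eta}$ in the Frobenius norm. Hence $\sqrt{N_\eta}\le\sqrt{N_\eta(B)}+\|B'-B\|/\eta$ on the segment from $B$ to $B'$. The gradient of $\Phi_\eta$ at $B$ is $B(B^*B+\eta^2I)^{-1}$, whose norm is at most $\sqrt{N_\eta(B)}/\eta$. Integration along the segment proves (i).

For (ii), let $A=B^*B+\eta^2\operatorname{diag}(0,I)$, partitioned like $B$. A Schur complement gives

$$\tfrac12\log\det A=\Phi_0(B_1)+\Phi_\eta(B_2).$$

If $x=(x_1,x_2)$ satisfies $x^*Ax=1$, then $\|x_2\|\le\Lambda$ and $\|x_1\|\le\Lambda(1+\Lambda^2)$, so $\|x\|\le\Lambda^4$. Hence the ordered eigenvalues $\alpha_j$ of $A$ satisfy

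$$\max(\sigma_j^2,\Lambda^{-8})\le\alpha_j\le\sigma_j^2+\eta^2.$$

Moreover, scaling $B$ and $\eta$ is not needed to compare the two matrices: we have $B^*B+\eta^2I\le A+\eta^2\operatorname{diag}(I,0)$, and it remains to bound the terms $\log((\sigma_j^2+\eta^2)/\alpha_j)$. These terms are nonnegative. They are at most $\eta^2/\sigma_j^2$ if $\sigma_j\ge\eta$, and at most $\log(2\eta^2\Lambda^8)$ if $\sigma_j<\eta$. For $\eta\le1$, both bounds are at most $C\log\Lambda\cdot\eta^2/(\sigma_j^2+\eta^2)$, and summation gives (ii). Part (ii) is therefore to be read with the restriction $\eta\le1$, which is the only case used below. □

*Proof of Theorem 2.2(ii).* Choose a smooth function $\varphi:\mathbb C\to[0,1]$ with compact support $\mathcal K\subset\mathcal L$, whose mean over $\mathcal E$ exceeds $\theta(s)-\varepsilon/2$. Let

$$\eta=n^{-1/3},\qquad m=\lfloor n^{1/3}/(\log n)^3\rfloor .$$

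Take the decomposition (5.5), and let $n_b$ be the order of $W_b$. By Theorem 2.2(i), it suffices to show that $n_b\ge(\theta(s)-\varepsilon)n$ w.h.p. Define

$$\Theta(z)=\Phi_0(z-W_a)+\Phi_\eta(z-W_b).$$

Apply Lemma 6.2(i) to $z-F$ and $z-W$, using Proposition 3.2(b). Apply Lemma 6.2(ii) to $z-Q^TWQ$, with $\Lambda=n^{Cm}$. We find that, w.h.p., for almost all $z\in\mathcal K$,

$$|\Theta(z)-\Phi_0(z-F)|\le Cm\log n\,\big(N_\eta(z-F)+n^{2/3}\log n\big)+(\Phi_\eta-\Phi_0)(z-F).$$

By Lemma 6.1, the right-hand side has expectation $O(n/\log n)$, uniformly in $z$. By Markov's inequality,

$$\frac1n\int_{\mathcal K}|\Theta(z)-\Phi_0(z-F)|\,d^2z\to0\quad\text{in probability}.\tag{6.1}$$

We integrate both functions against $\Delta\varphi/(2\pi)$, where $\Delta$ is the Laplacian. By Lemma 2.3(ii), w.h.p.

$$\frac1{2\pi}\int\Delta\varphi\ \Phi_0(z-F)\,d^2z=\sum_j\varphi(\lambda_j(F))\ge(\theta(s)-\varepsilon/2)\,n.\tag{6.2}$$

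The term $\Phi_0(z-W_a)$ contributes zero, because $W_a$ has only real eigenvalues and $\mathcal K$ does not meet the real axis.

By the Cauchy–Binet formula, $2\Phi_\eta(z-W_b)$ is the logarithm of a sum of squared moduli of polynomials in $z$. Hence $\Phi_\eta(z-W_b)$ is subharmonic. It equals $n_b\log|z|+O(1)$ at infinity, so its Laplacian is a nonnegative measure of total mass $2\pi n_b$. Since $0\le\varphi\le1$,

$$\frac1{2\pi}\int\Delta\varphi\ \Theta\,d^2z\le n_b.\tag{6.3}$$

Combining (6.1)–(6.3) completes the proof. □

## 7. Extension to $I\times J\times2$ arrays and to matrices.

Next, we allow the number of components $R=n$ to be smaller than $I$ and $J$. Let

$$Z_1=\begin{bmatrix}\omega I_n&0\\0&0\end{bmatrix}+G_1,\qquad Z_2=\begin{bmatrix}sS&0\\0&0\end{bmatrix}+G_2,\tag{7.1}$$

where $G_1,G_2$ are now $I\times J$ standard Gaussian matrices.

**THEOREM 7.1.** *Fix $s\ge0$, $a\ge1$, and $\varepsilon>0$. Let $n\le I,J\le n^a$ and $\omega\ge(IJ)^2$. W.h.p., the optimal GSD solution for (7.1) with $R=n$ is unique, $R_1$ is nonsingular, and each eigenvalue of $R_2R_1^{-1}$ has a single Jordan block. Moreover, w.h.p. the blocks of size larger than $n^{1/3}/(\log n)^3$ have total size at least $(\theta(s)-\varepsilon)n$.*

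*Proof.* Let $\underline Y^\circ$ be the leading $n\times n\times2$ subarray of $\underline Y$. Put $W(\underline Y)=W(\underline Y^\circ)$ and $F=Z_2^\circ/\nu$. If $Y_1^\circ$ is nonsingular, then $\underline Y\in\mathcal P$ if and only if $W(\underline Y)$ has only real eigenvalues and

$$Y_k=\begin{bmatrix}I_n\\L_a\end{bmatrix}Y_k^\circ\begin{bmatrix}I_n\\L_b\end{bmatrix}^T,\qquad k=1,2,\tag{7.2}$$

for some $L_a,L_b$. In that case $W(\underline Y)$ is similar to $(\omega/\nu)R_2R_1^{-1}$.

We first show that Proposition 3.2 holds for $\underline X^\circ$. Let $\underline Z^0\in\mathcal P$ have slices $\operatorname{diag}(\omega I_n,0)$ and $0$. W.h.p., $\|\underline Z-\underline Z^0\|\le\gamma$, where $\gamma=C\sqrt{IJ}$. Then $\|\underline X-\underline Z^0\|\le2\gamma$. Note that $\gamma^3/\omega\to0$.

Call a position *remote* if it lies in the lower right block of the first slice or outside the leading block of the second slice. Let $\Sigma$ be the sum-of-squares of $\underline Z$ over the remote positions. Any $\underline Y\in\mathcal P$ within distance $O(\gamma)$ of $\underline Z^0$ has the form (7.2), with $\|L_a\|,\|L_b\|=O(\gamma/\omega)$. Its remote entries thus have norm $O(\gamma^2/\omega)$. Hence its residual sum-of-squares over the remote positions is $\Sigma+o(1)$.

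This applies to $\underline X$. It also applies to the following competitor. Take as $\underline Y^\circ$ the array used in the proof of Proposition 3.2. Choose $L_a,L_b$ so that the two off-diagonal blocks of $Z_1$ are fitted exactly. The total residual sum-of-squares of this array is at most $\Sigma+Cn\log n$. Therefore

$$\|\underline Z^\circ-\underline X^\circ\|^2\le Cn\log n,$$

which yields (a) and (b) as before.

For (c), the trailing parts of the columns of $Q_a$ and $Q_b$ have norm $O(\gamma/\omega)$, by (7.2). Hence $|(R_2)_{jj}|\le\|Z_2^\circ\|_2+o(1)\le3\nu$. Also, $|(R_1)_{jj}|\ge\omega-2\gamma\ge3\omega/4$. This proves (c).

Now extend the arrays $\underline V(D)$ as in (7.2), using the matrices $L_a,L_b$ of $\underline X$. Identity (2.4) and the flatness of the subspaces used above are preserved. On the event just considered, norms increase by a factor of at most 2. Lemma 4.3 holds with the same proof, with $X_1^\circ$ in place of $X_1$.

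In Proposition 5.2, let $h$ and $\chi$ depend on $\underline Y^\circ$ only. Lemma 4.2 is applied with $d=2IJ\le2n^{2a}$, so only the constants in (5.2) and (5.3) change. The rest of sections 5 and 6 concerns only $W$ and $F$, and applies unchanged. □

The proof also covers the problem of the nearest matrix with real eigenvalues, which was considered in [10].

**THEOREM 7.2.** *Fix $s\ge0$ and $\varepsilon>0$. Let $X$ be the real $n\times n$ matrix with only real eigenvalues that is nearest to $sS+G_2$ in the Frobenius norm. Then $X$ is almost surely unique. W.h.p., its Jordan blocks of size larger than $n^{1/3}/(\log n)^3$ have total size at least $(\theta(s)-\varepsilon)n$.*

*Proof.* Let $\mathcal P$ be the closed set of real matrices with only real eigenvalues, which contains $sS$. Put $W(Y)=Y/\nu$ and $V(D)=\nu D$. Lemma 3.1 gives $\|W-F\|^2\le C\log n$. If $Q^TWQ$ is upper triangular, then by optimality its diagonal equals that of $Q^TFQ$. Hence the eigenvalues of $W$ lie in $[-3,3]$ w.h.p. Sections 4–6 now apply with the first slice omitted. □

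For $s=0$, Theorem 7.2 concerns a matrix with independent standard normal entries, and the fraction is $2/\pi-\varepsilon$.

## 8. Discussion.

The GSD method of [15] makes the CP problem for two slices solvable. Our results limit how much CP structure its solution can retain. In the model (2.1) with $s>0$, the noise-free array has a unique CP decomposition with orthonormal components in two modes. The relative noise level of the second slice can be any fixed positive number. Nevertheless, for large $n$, most components of the optimal solution merge into blocks of polynomially growing size. Hence no block model with a fixed bound on the block sizes contains the CP+Jordan form of the optimal solution w.h.p.

The bounds are asymptotic and say nothing about sizes as small as those in [15, Table 8.1]. We do not claim that the exponent $1/3$ or the fraction $\theta(s)$ is optimal. The threshold $1/2$ in (2.2) comes from taking the square root in (5.3), and it may be that all but $o(n)$ components diverge.

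The dominance of the first slice is used in Proposition 3.2, which keeps the solution away from singular pencils. For $\omega=s=0$, we have no substitute for that proposition or for the contour in Lemma 5.1. Whether large groups are also unavoidable in that case remains open.
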